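\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\CIS}[1]{[\![#1]\!]}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Span}{span}

\title{Gaussian adhesivity from one orthonormal basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two regular Gaussians with a common marginal extend to a unique regular
Gaussian in which they are conditionally independent given the shared
variables. We give a short proof of this theorem, on which Boege's theory of
Gaussian selfadhesivity rests. The conditions on the extension say precisely
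that a certain basis is orthonormal. Existence, uniqueness and positive
definiteness then follow together, without any matrix computation.
\end{abstract}

\maketitle

\section{Introduction}

Two Euclidean planes hinged along a common line can be opened to any angle
without changing the geometry inside either of them. Among all these ways of
joining the planes, the right angle is distinguished. Its counterpart in
probability is to join two random vectors along their shared components so
that they become conditionally independent given those components. This
construction is behind the information inequality of Zhang and
Yeung~\cite{ZY}, and Mat\'u\v{s}~\cite{Matus} abstracted it to polymatroids
under the name \emph{adhesive extension}. The main theorem of
Boege~\cite{Boege} states that positive definite matrices have unique adhesive
extensions. It yields inference rules for Gaussian conditional independence
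(CI) and inequalities among principal minors~\cite[Section~3.1]{BB}.

This note proves that theorem from two elementary properties of orthonormal
bases and the fact that uncorrelated jointly Gaussian vectors are independent.
The usual proofs produce a candidate matrix or density and then verify its
properties. We choose a basis instead, and observe that the required
properties amount to its orthonormality. No Schur complement, density or
algebraic criterion for CI is needed, and positive definiteness and uniqueness
take no separate arguments.

The ingredients are classical. The basis is an orthonormal version of the one
in the textbook proof of the formula for $\dim(U+V)$. The closest earlier idea
is the folklore amalgamation of two Hilbert spaces at right angles over a
common subspace. For recent accounts of this relative orthogonality and its
analogy with CI, see \cite[Example~3.7]{DHLPS} and \cite[Section~6.2]{GP}. Our
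contribution is only to reduce the whole Gaussian theorem to one equivalence.
Remark~\ref{rem:compare} compares the result with the other proofs we know.

\section{Preliminaries}

\subsection*{Inner products}
Ground sets are finite, and $NM$ stands for $N\cup M$. We identify a matrix
$\Phi$ in the set $\PD_N$ of real symmetric positive definite matrices with the
inner product $u^\T\Phi v$ on $\R^N$. For $K\subseteq N$, we regard $\R^K$ as a
coordinate subspace of $\R^N$. The principal submatrix $\Phi_K$ is then the
restriction of the inner product to $\R^K$. A list of vectors, possibly empty,
is identified with the matrix having them as columns, and $EF$ denotes the
concatenation of lists $E$ and $F$. In finite dimension:
\begin{itemize}
\item[(O1)] Every orthonormal list extends to an orthonormal basis, by the
Gram--Schmidt process.
\item[(O2)] Every basis is orthonormal for exactly one inner product, namely
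the dot product of coordinates in that basis.
\end{itemize}

\subsection*{Conditional independence}
For random vectors $X,Y,Z$, the statement $X\ind Y\mid Z$ means that the
conditional law of $(X,Y)$ given $Z$ is almost surely a product measure. Two
rules are immediate from this definition.
\begin{itemize}
\item[(C1)] The statement is unaffected by an invertible linear transformation
of any one of $X,Y,Z$. It is also unaffected by appending $Z$ to $X$ or $Y$,
since $Z$ is conditionally constant.
\item[(C2)] If $Z$ is independent of $(X,Y)$, the statement is equivalent to
$X\ind Y$, since conditioning on $Z$ does not change the law of $(X,Y)$.
\end{itemize}

Let $\xi$ be a centered Gaussian vector with covariance $\Phi\in\PD_N$. Its
\emph{CI structure} $\CIS{\Phi}$ is the set of symbols $(I,J\mid K)$, with
$I,J,K\subseteq N$, for which the subvectors satisfy
$\xi_I\ind\xi_J\mid\xi_K$. For a list $A$ of vectors in $\R^N$, put
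$\xi_A=A^\T\xi$. The cross-covariance of $\xi_A$ and $\xi_B$ is $A^\T\Phi B$.
Jointly Gaussian vectors are independent if and only if they are uncorrelated
\cite[Section~2.4]{Anderson}, so
\begin{equation}\tag{G}\label{eq:G}
  \xi_A\ind\xi_B \iff A^\T\Phi B=0 .
\end{equation}
This is the only property of Gaussians used in the proof.

\section{Adhesive extensions via orthonormal bases}

\begin{theorem}[{\cite[Section~3]{Boege}}]\label{thm:main}
Put $L=N\cap M$, and suppose that $\Sigma\in\PD_N$ and $\Sigma'\in\PD_M$
satisfy $\Sigma_L=\Sigma'_L$. Then exactly one $\Phi\in\PD_{NM}$ has both of
the following properties:
\begin{itemize}
\item[(a)] $\Phi_N=\Sigma$ and $\Phi_M=\Sigma'$;
\item[(b)] $(N,M\mid L)\in\CIS{\Phi}$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose a basis $E$ of $\R^L$ which is orthonormal for $\Sigma_L=\Sigma'_L$.
By~(O1), it extends to a $\Sigma$-orthonormal basis $EF$ of $\R^N$ and to a
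$\Sigma'$-orthonormal basis $EG$ of $\R^M$. The list $EFG$ spans $\R^{NM}$ and
has $|N|+|M|-|L|=|NM|$ members, so it is a basis.

Let $\Phi\in\PD_{NM}$ be the covariance of a centered Gaussian $\xi$.
By~(O2), property~(a) says exactly that $EF$ and $EG$ are $\Phi$-orthonormal.
When this holds, $\xi_E$ is independent of $(\xi_F,\xi_G)$ by~\eqref{eq:G}.
Since $\xi_E,\xi_{EF},\xi_{EG}$ are invertible linear images of
$\xi_L,\xi_N,\xi_M$, we then have
\[
  \text{(b)}
  \overset{\text{(C1)}}{\iff} \xi_F\ind\xi_G\mid\xi_E
  \overset{\text{(C2)}}{\iff} \xi_F\ind\xi_G
  \overset{\text{(G)}}{\iff} F^\T\Phi G=0 .
\]
Thus (a) and (b) together say exactly that $EFG$ is $\Phi$-orthonormal.
By~(O2), there is one and only one such $\Phi$.
\end{proof}

\begin{remark}\label{rem:algebra}
In \cite{Boege}, property~(b) is handled through the equivalent condition
$\rk\Phi_{N,M}=|L|$ on the submatrix with rows $N$ and columns $M$. If this is
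taken as the definition, our proof needs no probability. Under~(a), passing to
the bases $EF$ and $EG$ turns $\Phi_{N,M}$ into
\[
  \begin{pmatrix} I_{|L|} & 0\\ 0 & F^\T\Phi G\end{pmatrix},
\]
which has rank $|L|$ if and only if $F^\T\Phi G=0$. This observation replaces
the chain of equivalences.

The same holds for the formulation of~(b) by minors, which asks that
$\det\Phi_{iL,jL}=0$ for all $i\in N\setminus L$ and $j\in M\setminus L$.
Project the unit vectors $e_i$ and $e_j$ along $\R^L$ to $f_i\in\Span F$ and
$g_j\in\Span G$. Under~(a), both projections are orthogonal to $\R^L$, so row
and column operations give $\det\Phi_{iL,jL}=(f_i^\T\Phi g_j)\det\Phi_L$. The
$f_i$ span $\Span F$ and the $g_j$ span $\Span G$. Hence these minors all
vanish if and only if $F^\T\Phi G=0$.
\end{remark}

\begin{remark}\label{rem:compare}
We know of four other routes to the theorem or to its existence part.
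\begin{enumerate}
\item \emph{Schur complements.} Boege~\cite{Boege} derives the rank criterion
from the formula for Gaussian conditionals and solves for the unknown block of
$\Phi$ by rank additivity. He then establishes definiteness by a $3\times3$
block congruence and the definiteness of Schur complements. The block columns
of his congruence matrix span the same subspaces as $E$, $F$ and $G$. These
subspaces depend only on $\Sigma$ and $\Sigma'$, and choosing them before
$\Phi$ is what makes all of those steps unnecessary. Schur complements are also
used in the recent gluing lemma of Metya~\cite[Appendix~A]{Metya}.

\item \emph{Densities.} One can form the Markov combination $p_Np_M/p_L$ of the
given densities, as in Dawid and Lauritzen~\cite{DL}. This argument is also
brief, but it has more prerequisites. It uses the Gaussian density and its
marginals, an integration to check~(a), and the factorization criterion for CI
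to obtain~(b) and uniqueness. One must also show that the quadratic form in the
exponent is definite, for example from integrability.

\item \emph{Maximal determinant.} As recorded in \cite{Boege}, the result
follows from the work of Grone, Johnson, S\'a and Wolkowicz~\cite{GJSW}. This
route uses their existence theorem for positive definite completions, their
description of the completion with largest determinant, and the translation of
zeros in $\Phi^{-1}$ into CI.

\item \emph{Gram vectors.} Representing $\Sigma$ and $\Sigma'$ by vectors and
matching those indexed by $L$ with an orthogonal map gives a positive
semidefinite completion; see the treatment of clique sums in~\cite{BS}. To
obtain the theorem, one must also place the two configurations at right angles
over their common span, and then check regularity, (b) and uniqueness. Our
proof has the same geometry. By fixing a basis of $\R^{NM}$ and letting the
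inner product vary, it avoids the representation and the matching, and
regularity and uniqueness both become part of~(O2).
\end{enumerate}
Related results for semidefinite kernels are due to Bo\.zejko when the overlap
is one point (see the proof by Qiu~\cite{Qiu}), and to Waghmare and
Panaretos~\cite[Theorems~3.2 and~4.2]{WP} for overlapping intervals.
\end{remark}

\begin{remark}
The classical descriptions of $\Phi$ behind routes (2) and (3) can be read off
from the basis. Let $T$ be the square matrix with column list $EFG$. From
$T^\T\Phi T=I$ we get
\[
  \Phi^{-1}=TT^\T=\sum_{v\text{ in }EFG}vv^\T .
\]
The same identity applies to $\Sigma$, $\Sigma'$ and $\Sigma_L$ with the bases
$EF$, $EG$ and $E$. Writing $[\,\cdot\,]^0$ for padding with zeros, we recover
the formula
\[
  \Phi^{-1}=[\Sigma^{-1}]^0+[(\Sigma')^{-1}]^0-[(\Sigma_L)^{-1}]^0
\]
of \cite[Chapter~5]{Lauritzen}. Next, let $\Psi\in\PD_{NM}$ be any matrix
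satisfying~(a). Then $T^\T\Psi T$ has unit diagonal, so its eigenvalues are
positive with mean~$1$. Their product is at most~$1$, with equality only if
$T^\T\Psi T=I$. Hence $\det\Psi\le\det\Phi$, with equality only for
$\Psi=\Phi$.
\end{remark}

\begin{example}
For the two hinged planes, take $N=\{1,2\}$ and $M=\{1,3\}$. Let $\Sigma$ and
$\Sigma'$ have unit diagonals and off-diagonal entries $a$ and $b$ in $(-1,1)$.
Each of $E,F,G$ is a single vector, and they can be chosen so that
\[
  e_1=E,\qquad e_2=aE+\sqrt{1-a^2}\,F,\qquad e_3=bE+\sqrt{1-b^2}\,G .
\]
Declaring $E,F,G$ orthonormal gives the missing entry $\Phi_{2,3}=ab$.
\end{example}

\section{Selfadhesivity of CI structures}

The applications to CI inference in \cite{Boege} use the theorem through the
following consequence, which we include for completeness. For $L\subseteq N$,
an \emph{$L$-copy} of $N$ consists of a set $M$ with $N\cap M=L$ and a
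bijection $\pi\colon N\to M$ fixing each element of $L$. The
\emph{restriction} of a CI structure to $K$ consists of its statements which
involve only subsets of $K$.

\begin{corollary}[{\cite[Section~4]{Boege}}]
For every $\Sigma\in\PD_N$, every $L\subseteq N$ and every $L$-copy $(M,\pi)$
of $N$, some regular Gaussian CI structure on $NM$ contains $(N,M\mid L)$ and
restricts to $\CIS{\Sigma}$ on $N$ and to $\pi(\CIS{\Sigma})$ on $M$.
\end{corollary}

\begin{proof}
Define $\Sigma'\in\PD_M$ by $\Sigma'_{\pi(i),\pi(j)}=\Sigma_{i,j}$. Then
$\Sigma'_L=\Sigma_L$, so Theorem~\ref{thm:main} provides an extension $\Phi$.
The restriction of $\CIS{\Phi}$ to any $K$ is $\CIS{\Phi_K}$, and
$\CIS{\Sigma'}=\pi(\CIS{\Sigma})$. Hence $\CIS{\Phi}$ has the required
properties.
\end{proof}

\end{document}
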